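# MINIMAX VARIABLE SELECTION FOR CLUSTERED SPATIAL POINT PROCESSES WITH RANDOM COVARIATES UNDER INTERLACED MIXING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regularized estimating equations are used to screen hundreds of covariates against one clustered point pattern, and the covariates are often clustered random fields themselves. We determine how many covariates can be screened and how weak an effect can be found. The setting is a log-linear model on a cube of volume $n$, with $p$ bounded random covariates of which boundedly many are active. We assume standard design and variance conditions, and joint strong mixing of events and covariates over all pairs of separated sets (interlaced mixing). In the plane, the largest feasible $\log p$ is of order $n^{1/2}$, whether the mixing rate is logarithmic, polynomial or exponential. Under polynomial mixing, the minimax signal strength below this limit is of order $(\log p/n)^{1/2}+\log p/\{n\log(n/\log^2p)\}^{1/2}$. Under exponential mixing in the plane, the Poisson rate $(\log p/n)^{1/2}$ holds while $\log p$ is below a small multiple of $n^{1/2}$, and beyond a larger multiple no method can find an effect of size $1/4$ in the worst case. The rates are attained by a short sequence of Lasso fits to clipped estimating equations, tuned using the constants in the assumptions.

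*Key words and phrases:* High-dimensional inference, minimax rate, spatial point patterns, strong mixing, variable selection, weighted estimating equations.

## 1. Introduction

A forest census yields one map per species, and ecologists wish to know which of the many other maps help to explain a given one. In the Barro Colorado Island analysis of Thurman et al. (2015), for instance, 214 of the 229 covariates are intensities of other tree species. Such covariates are as random and as clustered as the response. Two clustered maps can agree by chance over a large area, and the more maps are examined, the stronger the best chance agreement becomes. This raises the question of how many covariates one plot can support.

Estimating equations are attractive here because they need no model for the clustering (Waagepetersen (2007); Guan and Shen (2010)). Their theory rests on moment and mixing conditions instead (Guan and Loh (2007)). Thurman et al. (2015) regularized these equations and proved an oracle property for a fixed number $p$ of covariates. Choiruddin, Coeurjolly, and Letué (2023) let $p$ and the number of active covariates diverge, with $p^4$ of smaller order than the expected number of events. Cheng, Wakefield, and Shojaie (2023) obtained high-dimensional consistency for discretized Cox processes under an assumed empirical process bound. For strongly mixing time series, Chang, Chen, and Wu (2024) allow $\log p$ to grow as a power of the sample size, provided that the mixing coefficients between past and future decay at a stretched exponential rate. These are all sufficient conditions. They leave open whether dependence itself limits variable selection.

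Here we show that it does, and we locate the limit. We treat bounded random covariates, boundedly many of them active, under design and variance conditions and strong mixing over all pairs of separated sets. For polynomial and slower rates subject to mild regularity, and for stretched exponential rates, we find the minimax signal strength up to constants. In the stretched exponential case, a transition range over which $\log p$ varies by a constant factor is excluded. Three features are notable.

1. On a window of volume $n$, effects of fixed size can be selected whenever $\log p=o(n^{1/2})$, however slowly the mixing coefficients tend to zero.
2. In two or more dimensions, even exponential mixing does not raise the order of this limit.
3. The Poisson rate $(\log p/n)^{1/2}$ can fail well before the limit, and the minimax rate can jump by a power of $n$.

Section 2 sets out the model, and Section 3 describes the estimators. Section 4 states the main results, Section 5 evaluates them for particular mixing rates, and Section 6 discusses their scope. All proofs are in the supplementary materials at the end.

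## 2. Model

Let $D=[0,L]^d$, where $L$ is an integer, and write $n=L^d$ for its volume. We observe a point process $Y$ on $D$ and a measurable random field $x(s)=(1,x_1(s),\ldots,x_p(s))^T$, where $p\ge2$ and $|x_j(s)|\le1$. Put $\lambda(s;\beta)=\exp\{x(s)^T\beta\}$. The intensity at $s$, given the covariates at $s$, is $\lambda(s;\beta^0)$. That is, for all measurable $h\ge0$,

$$E\sum_{y\in Y}h(y,x(y))=\int_DE\{h(s,x(s))\lambda(s;\beta^0)\}ds.\tag{2.1}$$

The aim is to recover $S=\{j\ge1:\beta^0_j\ne0\}$. Deterministic covariates are a special case.

### 2.1. Mixing coefficients

For two $\sigma$-fields, let $\alpha(\mathcal A_1,\mathcal A_2)$ be the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over $E_i\in\mathcal A_i$, and let $\rho(\mathcal A_1,\mathcal A_2)$ be their maximal correlation. Let $\mathcal F(A)$ be generated by the events and covariates in $A$. The interlaced mixing coefficient is

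$$\alpha(r)=\sup\{\alpha(\mathcal F(A_1),\mathcal F(A_2)):A_1,A_2\subset D\text{ Borel},\ \mathrm{dist}(A_1,A_2)\ge r\}.$$

We bound it by a multiple of $e^{-\psi(r)}$. The function $\psi:[1,\infty)\to[1,\infty)$ is nondecreasing and unbounded, and $\psi(r)/r^\gamma$ is nonincreasing for some $\gamma\in(0,d)$. It is of one of two types.

- *Slow:* $\psi(r^2)/\psi(r)$ is bounded. This covers polynomial and logarithmic mixing rates, and it implies that $\psi$ grows at most as a power of $\log r$.
- *Fast:* $\psi(r)=1+ar^\gamma$ with $a>0$. This covers exponential mixing when $d\ge2$.

### 2.2. Neyman–Scott communities

A mixing condition is useful here only if it can hold uniformly in the number of species. Some coefficients, such as that of $\beta$-mixing, deteriorate with the dimension (Han and Wu (2019)). The following example shows that $\alpha(r)$ need not.

**Proposition 1.** *Let $Y_0,\ldots,Y_p$ be independent Neyman–Scott processes with Poisson parents, Poisson clusters, and independently marked offspring. Suppose that each parent has, on average, at most $\bar k(r)$ offspring at distance $r$ or more. Then the maximal correlation between the marked points in two sets at distance $r$ or more is at most $\bar k(r/2)^{1/2}$.*

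For example, let $x(s)$ be a function of the points of $Y_1,\ldots,Y_p$ within distance $r_0$ of $s$. Obtain $Y$ by thinning a stationary $Y_0$ to intensity $\lambda(s;\beta^0)$. Then (2.1) holds, and $\alpha(r)\le\bar k(r/2-r_0)^{1/2}$ for $r>2r_0$, whatever the value of $p$.

## 3. Statistical Inference

### 3.1. Estimating equations

Fix $K\ge1$ and a known weight $w(s)=w(s,x(s))\in[1/K,1]$. For $A\subset D$, define

$$u(A;\beta)=\sum_{y\in Y\cap A}w(y)x(y)-\int_Aw(s)x(s)\lambda(s;\beta)ds.$$

By (2.1), $Eu(A;\beta^0)=0$. The weighted estimating equation is $u(D;\beta)=0$, and $w\equiv1$ gives the unweighted one.

### 3.2. Regularized estimating equations with clipping

For $z\in\mathbb R^{p+1}$ and $t>0$, let $\hat\beta(z,t)$ minimize the convex function

$$Q(\beta)=\frac1n\int_Dw(s)\lambda(s;\beta)ds-z^T\beta+t\sum_{j=1}^p|\beta_j|,\tag{3.1}$$

and set it to zero if there is no minimizer. With $z^{(0)}=n^{-1}\sum_{y\in Y}w(y)x(y)$, this is the criterion of Thurman et al. (2015) with a Lasso penalty.

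To reach weak effects, we limit the influence of any one part of the window. Divide $D$ into $m=2^{Id}$ congruent cubes $B$, called cells, of side $r=2^{-I}L\ge1$. Let $[\,\cdot\,]_v$ clip each coordinate to $[-v,v]$. Put

$$C_0=6K^2e^{K+1},\qquad H=32C_0e^{K+1},\qquad t_k=2^{-k}/H.$$

For $k=0,1,\ldots$, compute $\hat\beta^{(k)}=\hat\beta(z^{(k)},t_k)$ and

$$z^{(k+1)}=\frac1n\int_Dw(s)x(s)\lambda(s;\hat\beta^{(k)})ds+\frac1m\sum_B\left[\frac{u(B;\hat\beta^{(k)})}{|B|}\right]_{Ht_k}.\tag{3.2}$$

Stop at the first $k$ with $t_k<8Hr^{-d/2}$. Return $\hat\beta=\hat\beta^{(k)}$ and $\hat S=\{j\ge1:|\hat\beta_j|>Ht_k\}$. This takes $O(\log n)$ Lasso fits. The use of cells is borrowed from median-of-means estimation (Lugosi and Mendelson (2019)).

## 4. Asymptotic Properties

We let $L$ grow with $d$, $\psi$ and $K$ fixed. Put $S_0=S\cup\{0\}$ and $\Sigma=n^{-1}\int_DE\{x(s)x(s)^T\}ds$. Let $\mathcal P$ be the class of laws of $(Y,x)$ on $D$ that satisfy (2.1) and the following conditions.

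(A.1) $\|\beta^0\|_1\le K$ and $|S|\le K$.

(A.2) $\Delta^T\Sigma\Delta\ge\|\Delta\|_1^2/K$ whenever $\|\Delta\|_1\le4\|\Delta_{S_0}\|_1$.

(A.3) $\mathrm{Var}\,u_j(A;\beta^0)\le K|A|$ for $0\le j\le p$ and all cubes $A\subset D$ of side at least one.

(A.4) $\alpha(r)\le Ke^{-\psi(r)}$ for $r\ge1$.

Condition (A.2) is the usual compatibility condition. For deterministic covariates, (A.3) holds with a suitable constant if the pair correlation function $g$ has $\int|g-1|<\infty$.

The *minimax signal strength* $\delta^*$ is the infimum of those $\delta$ for which some selection rule equals $S$ with probability at least $3/4$, under every law in $\mathcal P$ with $|\beta_j^0|\ge\delta$ for all $j\in S$. For $\psi(L)\le\Lambda\le n^{1/2}$, let $\ell(\Lambda)$ be the unique solution in $[1,L]$ of

$$n\,\psi(\ell)=\Lambda^2\ell^d.\tag{4.1}$$

Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $d$, $\psi$ and $K$ unless stated otherwise.

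**Theorem 1.** *Let $w\equiv1$, let $\psi$ be slow or fast, and let $K\ge\max\{32,e^{\psi(2\sqrt d)}\}$. There are $c$ and $C$ such that the following hold for all large $L$.*

(a) *If $\log p\le c\,\psi(L)$, then $\delta^*\asymp(\log p/n)^{1/2}$.*

(b) *If $C\psi(L)\le\log p\le c\,n^{1/2}$, then, with $\ell=\ell(\log p)$,*

$$\delta^*\asymp\ell^{-d/2}=\frac{\log p}{\{n\,\psi(\ell)\}^{1/2}}.$$

(c) *If $\log p\ge C\max\{n^{1/2},\psi(L)\}$, then $\delta^*\ge1/4$. Moreover, for every selection rule there is a law in $\mathcal P$, with one active covariate whose coefficient is at least $1/4$, under which the rule succeeds with probability at most $Cp^{-1/8}$.*

Part (a) is the range in which clustering costs only a constant factor. In part (b), $\log p$ takes the place of its square root, and only the mixing coefficient at the distance $\ell$ matters. Part (c) gives the limit on the number of covariates. The lower bounds apply to all procedures, whether or not they use estimating equations.

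**Theorem 2.** *Let $w$ be as in Section 3.1. The following hold uniformly over $\mathcal P$.*

(a) *Let $\eta\in(0,1)$ and $\Lambda\ge\log p$. There are $c$ and $C$, depending also on $\eta$, with the following property. Put $\delta=(\Lambda/n)^{1/2}$ if $\Lambda\le c\,\psi(L)$, and $\delta=\ell(\Lambda)^{-d/2}$ if $\psi(L)\le\Lambda\le c\,n^{1/2}$. In either case the cells can be chosen so that, with probability at least $1-\eta$, the procedure of Section 3.2 gives $\|\hat\beta-\beta^0\|_1\le C\delta$, and gives $\hat S=S$ if $\min_{j\in S}|\beta^0_j|\ge C\delta$.*

(b) *If $\log p=o(\max\{n^{1/2},\psi(L)\})$ and $t\to0$ slowly enough, then $\|\hat\beta(z^{(0)},t)-\beta^0\|_1\le C_0t$ with probability tending to one. When $\log p=o(n^{1/2})$, this holds for every function $\psi$ that tends to infinity.*

Part (a) shows that clipping attains the minimax rates. By part (b), the ordinary Lasso fit, thresholded at $C_0t$, already selects effects of fixed size up to the order of the limit. Both parts rest on a uniform law of large numbers.

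**Theorem 3.** *Assume* (A.4). *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. For each of the $m$ cells $B$, let $X(B)\in[-1,1]^N$ be $\mathcal F(B)$-measurable, where $N\ge2$. Suppose that either*

(i) *$\log N\le c_\varepsilon m$ and $m\le c_\varepsilon\psi(L)$, or*

(ii) *$b=\min\{m,\psi(r)\}\ge1/c_\varepsilon$ and $\log N\le c_\varepsilon(mb)^{1/2}$.*

*Then $E\|m^{-1}\sum_B\{X(B)-EX(B)\}\|_\infty\le\varepsilon$.*

Case (i) adapts the Cantor set argument of Merlevède, Peligrad, and Rio (2009). Case (ii) cannot come from a union bound, because one coordinate may deviate with probability as large as a mixing coefficient. Its proof splits the cells at random, a device that Bradley (1992) and Bryc and Smoleński (1993) used for moment inequalities. We combine it with Grothendieck's inequality to treat all coordinates at once.

## 5. Examples

Under polynomial mixing, $\psi(r)\asymp\log(2r)$, and (4.1) gives $\psi(\ell)\asymp\log(n/\log^2p)$. Hence, throughout the range $\log p\le cn^{1/2}$,

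$$\delta^*\asymp\left(\frac{\log p}{n}\right)^{1/2}+\frac{\log p}{\{n\log(n/\log^2p)\}^{1/2}}.\tag{5.1}$$

The values $\log p\asymp\log n$ between parts (a) and (b) of Theorem 1 are included. For them, use Theorem 2(a) with $\Lambda=C\psi(L)$ and the lower bound (S.6). Thus the Poisson rate is attainable exactly when $p$ is at most a power of $n$. The mixing exponent affects only the constants.

Next let the mixing rate be $\exp(-ar^\gamma)$ with $\gamma<d/2$. The Poisson rate holds for $\log p\le cn^{\gamma/d}$, whereas

$$\delta^*\asymp(n^{-1/2}\log p)^{d/(d-\gamma)}\qquad\text{for }Cn^{\gamma/d}\le\log p\le cn^{1/2}.$$

These two expressions do not meet. For $d=2$ and $\gamma=1/2$, multiplying $\log p$ by a constant moves $\delta^*$ from order $n^{-3/8}$ to order $n^{-1/3}$.

For exponential mixing in the plane, the middle range disappears. Effects of order $n^{-1/4}$ can be selected when $\log p=cL$, and effects of size $1/4$ cannot be selected when $\log p=CL$.

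## 6. Conclusions and Discussion

Under interlaced mixing at logarithmic, polynomial or exponential rates, the logarithm of the number of random covariates that a planar plot can support is of the order of its side length.

Condition (A.4) is stronger than the customary conditions that restrict the shape or volume of the two sets, such as that of Guan and Loh (2007). The lower bounds carry over to any condition implied by (A.4), but we do not claim the upper bounds for all such conditions. One extension is immediate, because case (ii) of Theorem 3 uses the mixing bound at one distance only. If (A.4) is weakened to $\alpha(r)\le Knr^{-a}$ with $a>d$, the proof applies with $\psi(r)$ replaced by a multiple of $\log n$. It gives $\delta^*\asymp\log p/(n\log n)^{1/2}$ for $n\le p\le\exp(n^c)$.

The least favorable laws depend on the window and have random covariates, so the lower bounds say nothing about a fixed design. The tuning uses $K$ and $\psi$, and its constants were chosen for the proofs rather than for practice. Data-driven tuning and the exact location of the jump remain open.

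## Supplementary Materials

### S1. Standard facts and proof of Proposition 1

Let $f$ and $g$ be measurable with respect to two $\sigma$-fields with coefficients $\alpha$ and $\rho$.

(F1) We have $\alpha\le\rho$, and $|\mathrm{Cov}(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$ for real $f,g$.

(F2) If $f$ and $g$ take values in the Euclidean unit ball of any dimension, then $E\langle f,g\rangle\le\langle Ef,Eg\rangle+8\alpha$. For finitely many values, this is Grothendieck's inequality, whose constant is below 2, applied to the matrix $P(f=a,g=a')-P(f=a)P(g=a')$ and combined with (F1). The general case follows by approximation. See Dehling and Philipp (1982).

(F3) If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)\le\sup_i\rho(\mathcal A_i,\mathcal B_i)$. This is due to Csáki and Fischer; see Bradley (2005, Theorem 5.1).

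*Proof of Proposition 1.* Call the sets $A_1$ and $A_2$. Every parent is at distance at least $r/2$ from one of them. By (F3) and symmetry, it suffices to treat one process, keeping only the parents at distance at least $r/2$ from $A_1$. Each such parent has an offspring in $A_1$ with probability at most $t=\min\{1,\bar k(r/2)\}$.

The parents together with their marked clusters form a Poisson process, with intensity measure $\nu$, say. Let $f$ be a square integrable function of the points in $A_1$. The Fock space identity of Last and Penrose (2011) states that

$$\mathrm{Var}f=\sum_{k\ge1}\frac1{k!}\int(ED^k_{z_1,\ldots,z_k}f)^2d\nu^k,$$

where $D^k$ is the iterated add-one-point difference. The integrand vanishes unless all $k$ added clusters meet $A_1$.

The same identity holds for $F=E(f\mid\text{parents})$, whose kernels are the averages of those of $f$ over the clusters. The Cauchy–Schwarz inequality bounds its $k$th term by $t^k$ times that of $f$, so $\mathrm{Var}F\le t\,\mathrm{Var}f$. Given the parents, the points in $A_1$ and $A_2$ are independent. Hence $\mathrm{Cov}(f,g)=\mathrm{Cov}(F,g)$ for any square integrable function $g$ of the points in $A_2$, and the result follows. $\square$

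### S2. Proof of Theorem 3

**Lemma 1.** *Let $X_1,\ldots,X_m\in[-1,1]^N$ have mean zero. Suppose that the mixing coefficient between any subfamily and its complement is at most $\alpha$. Put $W=\sum_iX_i$. For $\varepsilon\in(0,1)$ and $b>0$,*

$$P\Big\{\max_jW_j>\varepsilon m+(m/b)^{1/2}\log N\Big\}\le C'e^{b/2}(\alpha+e^{-c'm}),$$

*where $c',C'>0$ depend only on $\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/4$ and $\tau=\eta m$. By enlarging $C'$, we may assume $\eta^2m\ge2$. A random split assigns each index to one of two groups by an independent fair coin.

*Step 1: one coordinate.* Let $W'$ be the sum of one coordinate over a fixed subfamily. Put $t=\tau/20$ and $q=2\exp\{-t^2/(2m)\}$. We claim that

$$P(|W'|>\tau)\le\pi:=100(q+\alpha)/\eta.\tag{S.1}$$

We may assume $q+\alpha\le\eta/100$. By Hoeffding's inequality for the coins and Fubini's theorem, some fixed split $W'=U+V$ has $P(|U-V|>t)\le q$.

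Let $\mu$ be a median of $U$. Then $P(V\le\mu+t)\ge1/2-q\ge1/3$. The events $\{U>\mu+2t\}$ and $\{V\le\mu+t\}$ occur together with probability at most $q$. Mixing therefore gives $P(U>\mu+2t)\le3(q+\alpha)$, and the lower tail is bounded in the same way.

Thus $|W'-2\mu|\le5t$ outside an event of probability at most $7(q+\alpha)$. Since $EW'=0$ and $|W'-2\mu|\le3m$, we get $|2\mu|\le5t+21m(q+\alpha)$. Outside the same event, $|W'|\le10t+21m(q+\alpha)<\tau$. This proves (S.1).

*Step 2: an upper bound for a fixed split.* Put $\nu=(b/m)^{1/2}$. For a split $W=U+V$, define

$$F_j=e^{\nu U_j}I(U_j>\tau),\qquad G_j=e^{\nu V_j}I(V_j>\tau).$$

Let $f=F/\|F\|_2$ and $g=G/\|G\|_2$, with $0/0=0$. By (S.1) and the Cauchy–Schwarz inequality,

$$\|Ef\|_2^2\le\sum_jP(U_j>\tau)Ef_j^2\le\pi,$$

and likewise for $g$. By (F2), every fixed split satisfies

$$E\langle f,g\rangle\le\pi+8\alpha.\tag{S.2}$$

*Step 3: a lower bound for a random split.* Fix values of the $X_i$ in the event $\mathcal E=\{\max_jW_j>4\tau+\nu^{-1}\log N\}$, and split at random. Put $Z=\sum_je^{\nu W_j}$, and let $Z^+$ be the part of this sum with $W_j>4\tau$. The largest term exceeds $Ne^{4\nu\tau}$, so $Z^+\ge Z/2$.

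If $W_j>4\tau$ and $\min(U_j,V_j)\le\tau$, then $|U_j-V_j|>2\tau$. This has probability at most $m/(4\tau^2)\le1/8$. By Markov's inequality, such indices carry at most half of $Z^+$ with probability at least $3/4$. In that case $\langle F,G\rangle\ge Z/4$.

Also $2U_j=W_j+(U_j-V_j)$, so the mean of $\|F\|_2^2$ over the coins is at most $Ze^{\nu^2m/2}=Ze^{b/2}$. The same holds for $G$. Hence $\|F\|_2\|G\|_2\le4Ze^{b/2}$ with probability at least $3/4$.

It follows that $\langle f,g\rangle\ge e^{-b/2}/16$ with probability at least $1/2$ over the coins. Averaging (S.2) over splits gives $P(\mathcal E)\le32e^{b/2}(\pi+8\alpha)$. $\square$

*Case (ii).* Sort the cells into $2^d$ classes by the parities of their coordinates. Each class has $m'=2^{-d}m$ cells at mutual distance at least $r$. Apply Lemma 1 within a class to the $2N$ coordinates $\pm(X_j-EX_j)/2$. Use $\varepsilon/8$ in place of $\varepsilon$, $\alpha=Ke^{-\psi(r)}$, and $b'=\min\{\psi(r),c'm'\}$ in place of $b$.

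For small $c_\varepsilon$, we have $(m'/b')^{1/2}\log(2N)\le\varepsilon m'/8$, and the exceptional probability is at most $C'(K+1)e^{-b'/2}\le\varepsilon/4$. The centered class average therefore has expected maximum norm at most $\varepsilon$. Averaging over the classes completes this case. No regularity of $\psi$ was used.

*Case (i).* Fix $\nu>0$, to be chosen below. For $0\le i\le I$, let

$$\phi_i=\sup\,2^{-id}\log E\exp\Big\{\nu\sum_{B\subset A}Z(B)\Big\}.$$

The supremum is over dyadic cubes $A$ with $2^{id}$ cells and over centered $\mathcal F(B)$-measurable variables $Z(B)\in[-1,1]$. Hoeffding's lemma gives $\phi_i\le\nu^22^{id}/2$.

Put $g_i=\lceil\eta2^{I-(I-i)d/\gamma}\rceil$. Since $\gamma<d$, we can fix $\eta>0$ small and $i_0$ large, independently of $I$, so that $d\sum_{i_0<i\le I}g_i2^{-i}\le\varepsilon/8$. Take $\nu=\varepsilon2^{-i_0d}/4$. Then $\phi_i\le\nu\varepsilon/8$ for $i\le i_0$.

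For $i>i_0$, delete $g_i$ layers of cells on one side of each of the $d$ central hyperplanes of $A$. At most $dg_i2^{i(d-1)}$ cells are lost, and the remaining parts of the $2^d$ subcubes are at mutual distance at least $g_ir$. Apply (F1) repeatedly to their exponentiated sums. Each of these has mean at least one, by Jensen's inequality. Taking logarithms gives

$$\phi_i\le\phi_{i-1}+\nu dg_i2^{-i}+2^{d+2}K2^{-id}\exp\{\nu2^{id}-\psi(g_ir)\}.$$

Now

$$\psi(g_ir)\ge(g_ir/L)^\gamma\psi(L)\ge\eta^\gamma2^{id}\psi(L)/m.$$

For small $c_\varepsilon$, the last terms of the recursion therefore sum to at most $\nu\varepsilon/8$, and $\phi_I\le3\nu\varepsilon/8$. Taking $Z=\pm(X_j-EX_j)/2$ and using Jensen's inequality, we bound the expectation in the theorem by $2\{\log(2N)+m\phi_I\}/(\nu m)$. This is at most $\varepsilon$ for small $c_\varepsilon$. $\square$

### S3. Proof of Theorem 2

Put $e(B)=u(B;\beta^0)/|B|$, $\tau=Hr^{-d/2}$, and

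$$\hat\Sigma=\frac1n\int_Dx(s)x(s)^Tds,\qquad z^*=\frac1n\int_Dw(s)x(s)\lambda(s;\beta^0)ds.$$

Consider three events.

- $\mathcal E_1$: all entries of $\hat\Sigma-\Sigma$ are at most $1/(2K)$ in absolute value.
- $\mathcal E_2$: $\|z^{(0)}-z^*\|_\infty\le t_0/2$.
- $\mathcal E_3$: for each $j$, at most a fraction $1/(16H)$ of the cells have $|e_j(B)|>\tau$.

*Step 1: probabilities.* Suppose that (i) or (ii) of Theorem 3 holds with $N=(p+1)^2$, for which $\log N\le4\log p$. Applied to the cell averages of $x_jx_k$, the theorem gives $P(\mathcal E_1^c)\le2K\varepsilon$.

By (A.3), $P(|e_j(B)|>\tau)\le K/H^2\le1/(32H)$. Applied to the indicators of these events, the theorem gives $P(\mathcal E_3^c)\le32H\varepsilon$.

Next, $z^{(0)}-z^*=m^{-1}\sum_Be(B)$ and $Ee(B)=0$. Also $\|e(B)\|_\infty\le|e_0(B)|+2e^K$, whose second moment is bounded by (A.3). Apply the theorem to $\varepsilon^{1/2}e(B)I\{\|e(B)\|_\infty\le\varepsilon^{-1/2}\}$, and bound the remainder by the second moment. This gives

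$$E\|z^{(0)}-z^*\|_\infty\le C\varepsilon^{1/2}.\tag{S.3}$$

Hence all three events hold with probability at least $1-C\varepsilon^{1/2}$.

*Step 2: one Lasso fit.* This step is the standard argument of Bickel, Ritov, and Tsybakov (2009). We show that, on $\mathcal E_1$ and for $t\le1/H$,

$$\|z-z^*\|_\infty\le t/2\quad\Longrightarrow\quad\|\hat\beta(z,t)-\beta^0\|_1\le C_0t.\tag{S.4}$$

Let $\|\Delta\|_1\le1$ and $Q(\beta^0+\Delta)\le Q(\beta^0)$. Taylor's formula gives

$$\frac{e^{-K-1}}{2K}\Delta^T\hat\Sigma\Delta\le\frac{3t}2\|\Delta_{S_0}\|_1-\frac t2\|\Delta_{S_0^c}\|_1.$$

Thus $\Delta$ lies in the cone of (A.2), where $\Delta^T\hat\Sigma\Delta\ge\|\Delta\|_1^2/(2K)$. It follows that $\|\Delta\|_1\le C_0t<1$. The set $\{\Delta:Q(\beta^0+\Delta)\le Q(\beta^0)\}$ is closed, convex and contains zero, so all of it lies in the $\ell_1$ ball of radius $C_0t$. A minimizer therefore exists, and (S.4) holds.

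*Step 3: the iteration.* Work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. Suppose that $\|z^{(k)}-z^*\|_\infty\le t_k/2$, as is true for $k=0$, and that $t_k\ge8\tau$. Put

$$v(B)=\{u(B;\hat\beta^{(k)})-u(B;\beta^0)\}/|B|.$$

By (S.4), $\|v(B)\|_\infty\le e^{K+1}C_0t_k\le Ht_k/2$. By (3.2),

$$z^{(k+1)}-z^*=\frac1m\sum_B\big\{[e(B)+v(B)]_{Ht_k}-v(B)\big\}.$$

If $|e_j(B)|\le\tau$, coordinate $j$ is not clipped and the summand equals $e_j(B)$. Otherwise the summand is at most $2Ht_k$ in absolute value. Hence

$$\|z^{(k+1)}-z^*\|_\infty\le\tau+t_k/8\le t_{k+1}/2.$$

By induction, at termination $\|\hat\beta-\beta^0\|_1<Ht_k<8H^2r^{-d/2}$. Consequently $\hat S=S$ if all active coefficients are at least $16H^2r^{-d/2}$ in absolute value.

*Step 4: choice of cells.* For part (a), fix $\varepsilon$ so that the probability in Step 1 is at least $1-\eta$. If $\Lambda\le c\psi(L)$, take the smallest $m=2^{Id}$ with $m\ge4\Lambda/c_\varepsilon$. For small $c$, condition (i) holds, $r\ge1$, and $r^{-d/2}=(m/n)^{1/2}\le C\delta$.

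In the other range, write $\ell=\ell(\Lambda)$ and take $r\in(\theta\ell/2,\theta\ell]$ for a small constant $\theta$. By (4.1) and the regularity of $\psi$,

$$m\psi(r)\ge\theta^{\gamma-d}\Lambda^2,\qquad m\ge\theta^{-d}\Lambda^2/\psi(\ell)\ge\theta^{-d}\Lambda.$$

Since $\ell^d\ge c^{-2}$, both $r$ and $\psi(r)$ are as large as we wish when $c$ is small. Choosing first $\theta$ and then $c$ gives (ii), with $r^{-d/2}\le C\delta$.

For part (b), let $r\to\infty$ slowly when $n^{1/2}\ge\psi(L)$, and take $m\asymp\{\psi(L)\log p\}^{1/2}$ otherwise. For each $\varepsilon$, one of (i) and (ii) holds eventually. So $P(\mathcal E_1)\to1$ and, by (S.3), $E\|z^{(0)}-z^*\|_\infty\to0$. Now apply (S.4). If $\log p=o(n^{1/2})$, the first choice of cells always works and only (ii) is needed. $\square$

### S4. Proof of Theorem 1

The upper bounds follow from Theorem 2(a). For the lower bounds, we construct a mixing field of signs that is, with probability not too small, biased over the whole window. To hide this event from every pair of separated sets, we add bounded noise at each spatial scale. The property needed of the noise is that of the bounded-noise mechanisms in differential privacy (Dagan and Kur (2022)). We prove the version that we use.

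**Lemma 2.** *For each integer $m\ge1$ and each $b\ge1$, there is a probability function $q$ on $\{1,\ldots,R\}$, with $R\le C\{(m/b)^{1/2}+\log(2m)\}$, such that independent $Z_1,\ldots,Z_m$ with law $q$ satisfy*

$$P\Big\{\prod_iq(Z_i)>e^{52b}\prod_iq(Z_i+1)\Big\}\le2e^{-b}.$$

*Proof.* Put $v=\lceil(m/b)^{1/2}\rceil$, $t=\max(1,b/m)$, $J=\lceil\log_2(2m+1)\rceil$ and $R=2v-1+J$. Define

$$h(z)=\min(z,2v-z)\quad(1\le z\le2v-1),\qquad h(2v-1+j)=e^{-t(2^j-1)/2}\quad(0\le j\le J).$$

Let $q=h^2/A$, where $A=\sum_zh(z)^2\ge\max(1,v^3/3)$. Then $mq(R)\le me^{-2\max(m,b)}\le e^{-b}$.

We use the identity

$$x^3/y=\tfrac32x^2-\tfrac12y^2+(x-y)^2(x/y+\tfrac12).$$

For $z\le2v-2$, the values $x=h(z)$ and $y=h(z+1)$ satisfy $|x-y|=1$ and $x/y\le2$. Since $h(1)=h(2v-1)$, these $z$ contribute at most $A+5v$ to $\sum_{z<R}h(z)^3/h(z+1)$. The others contribute $e^{t/2}\sum_{j<J}e^{-t(2^j-1)/2}\le2e^{t/2}$. Treating $b\le m$ and $b>m$ separately, we obtain

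$$\sum_{z<R}q(z)\{q(z)/q(z+1)\}^{1/2}\le1+(5v+2e^{t/2})/A\le e^{25b/m}.$$

By Markov's inequality, the event in the lemma occurs with all $Z_i<R$ with probability at most $e^{25b-26b}$. Some $Z_i$ equals $R$ with probability at most $e^{-b}$. $\square$

Divide $D$ into $n$ unit pixels, identified with their centers. Let $\mu_\delta$ be the law of independent signs with mean $\delta$, one for each pixel.

**Lemma 3.** *Let $0<\delta\le1/2$ and $1\le r_0\le L$. Let $r_k=2^kr_0$, for those $k\ge0$ with $r_k\le L$. For a sufficiently large $C_1=C_1(d,\psi)$, put*

$$\kappa=C_1\Big[(\delta+r_0^{-d/2})\{n\psi(r_0)\}^{1/2}+\sum_k\psi(r_k)\log(2L/r_k)\Big].\tag{S.5}$$

*There is a law $\Pi$ of signs on the pixels, invariant under a global sign change, with $\Pi\ge\frac12e^{-2\kappa}\mu_\delta$. Under $\Pi$, any two sets of pixels at distance $r\ge1$ have maximal correlation at most $\frac12e^{-\psi(2r)}$.*

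*Proof. Construction.* For each $k$, cover $D$ by $m_k=(\lceil L/r_k\rceil+1)^d$ cubes from a uniformly shifted grid of side $r_k$. Put

$$b_k=\psi(4\sqrt d\,r_k)+4,\qquad\Delta_k=53b_k/\kappa.$$

Give these cubes independent values from Lemma 2 with parameters $(m_k,b_k)$. Let $Z_k(s)$ be the value of the cube containing $s$, and let $G(s)=\sum_k\Delta_kZ_k(s)$.

We have $b_k\le C\psi(r_k)$ and $m_kb_k\le C2^{-k(d-\gamma)}n\psi(r_0)r_0^{-d}$. For large $C_1$, it follows that

$$0\le G(s)\le\frac C\kappa\sum_k\big\{(m_kb_k)^{1/2}+b_k\log(2m_k)\big\}\le\frac12.$$

In particular, $\Delta_k\le1/2$.

Let $T$ be exponential with rate $\kappa$ and let $\sigma$ be a fair sign, all ingredients being independent. Given them, draw independent signs with means

$$\theta(s)=\sigma\delta\min[1,\{T+G(s)-1\}_+].$$

Let $\Pi$ be the resulting law. If $T\le1/2$, then $\theta\equiv0$. If $T\ge2$ and $\sigma=1$, then $\theta\equiv\delta$. Hence $\Pi\ge\frac12e^{-2\kappa}\mu_\delta$.

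*Conditioning.* Let $f$ and $g$ be functions of the signs in two sets at distance $r$, with $Ef^2=Eg^2=1$. There are two cases.

- If $r\le\sqrt d\,r_0$, put $k=0$. Let $V$ consist of $\sigma$, the grid shifts and all the cube values.
- Otherwise, let $k$ be the largest index with $\sqrt d\,r_k<r$, and omit the values of level $k$ from $V$. No cube of level $k$ meets both sets.

In both cases $r\le2\sqrt d\,r_k$, and $f$ and $g$ are independent given $(T,V)$. Write $b=b_k$, $\Delta=\Delta_k$, $F(t)=E(f\mid T=t,V)$ and $F_2(t)=E(f^2\mid T=t,V)$. We claim that, for $t>1/2$,

$$F(t)^2\le2e^{52b}F_2(t-\Delta)+4e^{-b}F_2(t).$$

In the first case, lowering $T$ by $\Delta$ changes the means from $\theta$ to $\theta'$, where $|\theta-\theta'|\le\delta\Delta$. The likelihood ratio of $\theta$ to $\theta'$ has second moment

$$\prod_s\Big[1+\frac{\{\theta(s)-\theta'(s)\}^2}{1-\theta'(s)^2}\Big]\le\exp(2n\delta^2\Delta^2)\le e^{52b}$$

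under $\theta'$, by (S.5) with $C_1$ large. The Cauchy–Schwarz inequality gives the claim.

In the second case, let $z$ be the vector of values of level $k$, and let $q(z)$ be its probability. Then $F(t)=\sum_zq(z)E(f\mid t,V,z)$. The conditional law of the signs is unchanged when $(t,z)$ is replaced by $(t-\Delta,z+\mathbf 1)$. Split the sum according to whether $q(z)\le e^{52b}q(z+\mathbf 1)$. By the Cauchy–Schwarz inequality, the square of the first part is at most $e^{52b}F_2(t-\Delta)$. By the same inequality and Lemma 2, the square of the second is at most $2e^{-b}F_2(t)$. The claim follows.

*The correlation bound.* Integrate the claim over $V$ and against the density $\kappa e^{-\kappa t}$. Since $\kappa\Delta=53b$ and $\Delta\le1/2$,

$$E\{F(T)^2;T>1/2\}\le2e^{52b-53b}+4e^{-b}=6e^{-b}.$$

On $\{T\le1/2\}$, $F(T)$ equals the constant $a=\int f\,d\mu_0$. Also $P(T>1/2)=e^{-\kappa/2}\le e^{-b}\le1/2$, so $a^2\le2$. Therefore

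$$\mathrm{Var}F(T)\le E\{F(T)-a\}^2\le12e^{-b}+4e^{-b}.$$

The same bound holds for the conditional mean of $g$. Conditional independence now gives $|\mathrm{Cov}(f,g)|\le16e^{-b}\le\frac12e^{-\psi(2r)}$. $\square$

*Embedding in the model.* Let $\Pi$ be either the law of Lemma 3 or $\mu_0$. Let $\zeta$ be a field of independent fair signs on the pixels. Given $\zeta$, let $Y$ be Poisson with intensity $1+\zeta/2$, so that $Y$ is a clustered Cox process. Independently of $(\zeta,Y)$, take independent sign fields $\xi_1,\ldots,\xi_p$, and put $x_j=\zeta\xi_j$ on each pixel. Under $P_0$, every $\xi_j$ has law $\Pi$. Under $P_J$, for $1\le J\le p$, the field $\xi_J$ has law $\mu_\delta$ instead. We check that these laws belong to $\mathcal P$.

At any one pixel, $(x_1,\ldots,x_p)$ is uniform on $\{-1,1\}^p$. Thus $\Sigma$ is the identity, and (A.2) holds for $|S|\le1$ because $K\ge32$. The conditional mean of $\zeta(s)$ given $x(s)$ is zero under $P_0$ and $\delta x_J(s)$ under $P_J$. So (2.1) and (A.1) hold. Under $P_0$ we have $\beta^0=0$, and under $P_J$ the only nonzero coefficients are

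$$\beta^0_0=\tfrac12\log(1-\delta^2/4),\qquad\beta_J^0=\operatorname{artanh}(\delta/2)\ge\delta/2.$$

By (F3), the correlation bound of Lemma 3 holds for $(Y,x)$ jointly. Sets at distance $r\ge2\sqrt d$ meet sets of pixels whose centers are at distance at least $r/2$, which gives (A.4). For smaller $r$, (A.4) holds because $K\ge e^{\psi(2\sqrt d)}$.

For (A.3), split the pixels into two groups, and write $u_j(A;\beta^0)=U+V$ accordingly. The correlation of $U$ and $V$ is at most $1/2$ in absolute value, so $\mathrm{Var}(U+V)\le3\,\mathrm{Var}(U-V)$. Averaged over a random split, $\mathrm{Var}(U-V)$ is the sum of the variances of the pixel contributions. This sum is at most $3|A|$, which proves (A.3).

*Indistinguishability.* For the complete data $(\zeta,Y,\xi)$, the likelihood ratio of $P_J$ to $P_0$ is $M_J=\mu_\delta(\xi_J)/\Pi(\xi_J)$. Under $P_0$, these ratios are independent and identically distributed with mean one. For a set $\mathcal J$ of indices, the total variation distance between $P_0$ and the average of $P_J$ over $\mathcal J$ is therefore at most $\frac12(\mathrm{Var}M_1/|\mathcal J|)^{1/2}$. A rule that succeeds with probability $3/4$ under all these laws would force this distance to be at least $1/2$.

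*Part (a).* Take $\Pi=\mu_0$ and $\delta^2=\log p/(4n)$. Then $\mathrm{Var}M_1\le(1+\delta^2)^n\le p^{1/4}<p$. With $\mathcal J=\{1,\ldots,p\}$, we conclude that

$$\delta^*\ge\tfrac14(\log p/n)^{1/2}\qquad\text{whenever }\log p\le n.\tag{S.6}$$

*Parts (b) and (c).* Suppose that Lemma 3 applies with $\kappa\le\frac14\log p$. Then $0\le M_1\le2p^{1/2}$, so $\mathrm{Var}M_1\le2p^{1/2}$. Form $\lfloor p^{1/4}\rfloor$ disjoint sets of $\lfloor p^{3/4}\rfloor$ indices. Given any rule, one of these sets $\mathcal J$ is such that, under $P_0$, the rule returns a singleton in $\mathcal J$ with probability at most $1/\lfloor p^{1/4}\rfloor$. The average success probability under $P_J$, $J\in\mathcal J$, is then at most $Cp^{-1/8}$. Since $p$ is large when $L$ is, $\delta^*\ge\delta/2$. It remains to choose $\delta$ and $r_0$.

The sum in (S.5) is at most $C\psi(L)$ if $\psi$ is fast or if $r_0=L$. If $\psi$ is slow, it is always at most $C\psi(L)\log^2(2L)=o(n^{1/4})$.

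For (c), take $\delta=1/2$ and $r_0=1$. Then $\kappa\le C\max\{n^{1/2},\psi(L)\}$, as required.

For (b), take $\delta=(A\ell)^{-d/2}$ with a large constant $A\ge4$. If $\psi$ is fast, or if $\ell\le L^{1/2}$, take $r_0=\min(A\ell,L)$. By (4.1),

$$(\delta+r_0^{-d/2})\{n\psi(r_0)\}^{1/2}\le2A^{(\gamma-d)/2}\log p+\psi(L).$$

If $\psi$ is slow and $\ell\le L^{1/2}$, then (4.1) also gives $\log p\ge n^{1/4}$, so the sum in (S.5) is $o(\log p)$. If $\psi$ is slow and $\ell>L^{1/2}$, take $r_0=L$. Now $\psi(L)\le C\psi(\ell)$, and the left side of the last display is at most $CA^{-d/2}\log p+\psi(L)$.

In every case,

$$\kappa\le C\{A^{(\gamma-d)/2}+o(1)\}\log p+C\psi(L).$$

Choose $A$ large, and then choose the constant in the hypothesis $\log p\ge C\psi(L)$ large. For large $L$ this gives $\kappa\le\frac14\log p$, and hence $\delta^*\ge\frac12(A\ell)^{-d/2}$. $\square$
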